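# Precise Performance Analysis of the Box-Elastic Net under Sparse and Heavy-Tailed Matrices and Uncertainties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alrashdi, Ben Atitallah and Al-Naffouri computed the limiting mean squared error of the Box-Elastic Net when the measurement matrix and its uncertainty are iid Gaussian. We replace Gaussianity by two requirements: the row sums converge in law, and a one-column fitting cost is uniformly integrable. This admits dense, bounded-degree and infinite-variance matrices, as well as impulsive uncertainties. The mean squared error and the support recovery rates converge, and their limits are given by the unique solution of a distributional fixed-point system. These limits differ from the Gaussian ones in general. For stable matrices we also prove that a box that is too narrow drives the estimate to a random corner, whatever the regularization.

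## I. Introduction

A signal $x_0\in\mathbb R^n$ is observed through $y=Hx_0+z\in\mathbb R^m$, and only an approximation $A$ of $H$ is available. The Box-Elastic Net (Box-EN) is the estimator

$$\hat x=\arg\min_{x\in[l,u]^n}\ \|y-Ax\|^2+\lambda_1\|x\|_1+\lambda_2\|x\|^2, \tag{1}$$

where $\lambda_1\ge0$, $\lambda_2>0$ and $l\le0\le u$. We allow $l=-\infty$ and $u=\infty$, which gives the standard Elastic Net.

The main theorem of [1] identifies the limiting mean squared error (MSE) of (1) when $A=\gamma H+\epsilon\Omega$, $\gamma^2+\epsilon^2=1$, and $H,\Omega$ have iid $\mathcal N(0,1/n)$ entries. General penalties were treated in [2].

Work beyond Gaussian matrices has followed two routes. The first proves that Gaussian descriptions persist for other designs. It covers independent entries with enough moments [3], [4], [5], and dependent features satisfying a Poincaré inequality [6].

The second route studies matrices in which single entries keep a macroscopic effect. Limiting spectra are known for heavy-tailed matrices [7], and for matrices whose row sums have an infinitely divisible limit [8]. These resolvent methods address quadratic problems, and do not handle the $\ell_1$ term or the box. The closest work to ours is by Takanami, Takahashi and Kabashima [9]. For a perfectly known symmetric stable matrix, they predict by the non-rigorous replica method that convex regression is described by a law on random functions.

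In this paper we prove a description of that kind for (1). One theorem covers Gaussian, sparse and heavy-tailed components in both $H$ and $A$, and it includes existence and uniqueness for the limiting equations. We know of no earlier rigorous limit for (1) with bounded-degree or infinite-variance matrices.

Several ingredients are borrowed. The class of ensembles is modeled on [8], and function-valued order parameters appear in [9]. Deleting a row or a column is the cavity, or leave-one-out, method [10]. A small Gaussian perturbation is also used in [6]. We further use the second-order Stein formula [11] and the mass-transport principle [12].

## II. Problem Setup

### A. System Model

Let $m/n\to\delta\in(0,\infty)$, and let $x_0$, $z$ and $(A,H)$ be independent.

**(A1)** The noise is $z\sim\mathcal N(0,\sigma_z^2I)$ with $\sigma_z>0$. The entries of $x_0$ are exchangeable, and $x_{0,1}^2$ is uniformly integrable in $n$. Their empirical law converges weakly, in probability, to the law of a variable $X_0$.

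Exchangeability can always be arranged by permuting the columns at random. The sparse signals of [1] satisfy (A1), with $X_0$ including the atom at zero.

**(A2)** The pairs $e_{ij}=(A_{ij},H_{ij})$ are iid, with a law that may depend on $n$, and $\sum_{j\le n}e_{1j}$ converges in law.

By the classical criterion for triangular arrays [13, Ch. 15], there are a Lévy measure $\nu$ on $\mathbb R^2$, a matrix $\Sigma\succeq0$ and vectors $d_\zeta$ such that

$$\begin{gathered}n\,\mathrm{Law}(e_{11})\to\nu\ \text{ weakly on }\{|e|>\zeta\},\qquad n\mathbb E[e_{11};|e_{11}|\le\zeta]\to d_\zeta,\\ n\mathbb E[e_{11}e_{11}^T;|e_{11}|\le\zeta]\to\Sigma+\int_{|e|\le\zeta}ee^Td\nu .\end{gathered}\tag{2}$$

This holds for every $\zeta>0$ with $\nu(|e|=\zeta)=0$, and all truncation levels are chosen so. We write $e=(a,h)$ and index $\Sigma$ and $d_\zeta$ accordingly. The quantity $\nu_\zeta:=\int_{|e|\le\zeta}|e|^2d\nu$ tends to $0$ with $\zeta$.

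**(A3)** The one-column cost $W_1$ is uniformly integrable in $n$, where

$$W_j=\min_{x\in[l,u]}\Big\{x^2+\sum_{i\le m}(H_{ij}x_{0,j}-A_{ij}x)^2\Big\}.$$

Given (A1) and (A2), this condition holds in the following two cases.

* *Known matrix with arbitrary tails.* If $A=H$ and $x_0\in[l,u]^n$, take $x=x_{0,j}$.
* *Arbitrary uncertainty.* If $\sup_n n\mathbb E[H_{11}^2;|H_{11}|>T]\to0$ as $T\to\infty$, take $x=0$. The squared column norms of $H$ are then uniformly integrable and independent of $x_0$. This covers [1], and also a Gaussian or sparse sign matrix $H$ with Cauchy uncertainty.

Section V treats the case in which both $H$ and the uncertainty are heavy-tailed.

### B. Performance Metrics

The **mean squared error** is $\mathrm{MSE}=\|\hat x-x_0\|^2/n$.

For **support recovery**, fix $\xi>0$. Let $\Phi_{\xi,\rm on}$ be the fraction of the indices with $x_{0,j}\ne0$ that have $|\hat x_j|\ge\xi$. Let $\Phi_{\xi,\rm off}$ be the fraction of the indices with $x_{0,j}=0$ that have $|\hat x_j|\le\xi$.

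## III. Approach and Proof

We add a Gaussian linear term of size $\eta$ to (1) and record how each coordinate of the solution responds to an external field. We show that every limit of these responses solves a fixed-point system, and that this system has only one solution. Then we let $\eta\to0$. Assumptions (A1)–(A3) hold throughout this section.

### A. The Limiting System

Let $f(x)=(\lambda_1|x|+\lambda_2x^2)/2$ on $[l,u]$ and $f=+\infty$ elsewhere. The inverse of $\partial f$ is the saturated soft threshold

$$J(t)=\mathrm{Proj}_{[l,u]}\big(\mathrm{sign}(t)(|t|-\lambda_1/2)_+/\lambda_2\big).$$

Put $L=\max(1,1/\lambda_2)$. Let $\mathcal F$ be the set of nondecreasing $L$-Lipschitz functions on $\mathbb R$, with the topology of locally uniform convergence.

A *state* is a tuple $\Theta=(P,Q,\chi,\psi)$, where:

* $P$ is a law of $(X_0,X)\in\mathbb R\times\mathcal F$, with first marginal as in (A1) and $\mathbb EX(0)^2<\infty$;
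* $Q$ is a law of $R\in\mathcal F$ with $\mathbb ER(0)^2<\infty$;
* $\chi,\psi\in[0,L]$.

Convergence of states means weak convergence of $P,Q$, together with convergence of $\chi,\psi$ and of the second moments of $X_0,X(0),R(0)$.

Given a state and $\eta\ge0$, set

$$\tau^2=\eta^2+\delta\Sigma_{aa}\mathbb ER(0)^2,\qquad \sigma^2=\sigma_z^2+\mathbb E\big[\Sigma_{hh}X_0^2-2\Sigma_{ah}X_0X(0)+\Sigma_{aa}X(0)^2\big].$$

Define two random functions by

$$\begin{aligned}U(x)={}&\tau G_1+\delta\psi(\Sigma_{ah}X_0-\Sigma_{aa}x)\\&+\lim_{\zeta\to0}\Big\{\delta d^a_\zeta\,\mathbb ER(0)+\sum_{|e_k|>\zeta}a_kR_k(h_kX_0-a_kx)\Big\},\end{aligned}\tag{3}$$

$$\begin{aligned}V(r)={}&\sigma G_2-\chi\Sigma_{aa}r\\&+\lim_{\zeta\to0}\Big\{d^h_\zeta\,\mathbb EX_0-d^a_\zeta\,\mathbb EX(0)+\sum_{|e_k|>\zeta}\big(h_kX_{0,k}-a_kX_k(a_kr)\big)\Big\}.\end{aligned}\tag{4}$$

In (3), $\{(e_k,R_k)\}$ is a Poisson process of intensity $\delta\nu\otimes Q$. In (4), $\{(e_k,X_{0,k},X_k)\}$ is a Poisson process of intensity $\nu\otimes P$. These two processes, $X_0$, and the standard normals $G_1,G_2$ are independent.

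The limits exist. Indeed, the error made by stopping (3) at level $\zeta$ is the sum of two terms:

$$\begin{gathered}\text{a compensated Poisson sum, free of }x,\text{ with variance at most }\delta\nu_\zeta\mathbb ER(0)^2,\\ \text{and a term bounded by }L(|X_0|+|x|)\textstyle\sum_{|e_k|\le\zeta}|e_k|^2 .\end{gathered}\tag{5}$$

The analogous statement holds for (4). Hence $U$ and $V$ are continuous and nonincreasing.

Let $\tilde X(t)$ and $\tilde R(s)$ be the unique roots of

$$x=J(t+U(x)),\qquad r=s+V(r).$$

Both functions belong to $\mathcal F$. We say that $\Theta$ *solves the system at level $\eta$* if

$$(X_0,\tilde X)\sim P,\qquad \tilde R\sim Q,\qquad \tau\chi=\mathbb E[G_1\tilde X(0)],\qquad \sigma\psi=\mathbb E[G_2\tilde R(0)].\tag{6}$$

The roots depend continuously on $U$ and $V$, because $x-J(t+U(x))$ and $r-V(r)$ have slope at least one. The truncated sums have finitely many terms, and (5) is uniform along convergent sequences of states. Therefore the laws of $(X_0,G_1,\tilde X)$ and $(G_2,\tilde R)$ are weakly continuous in $(\Theta,\eta)$.

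### B. The Optimality Conditions

Call the columns $j$ and the rows $i$ *vertices*. Let $g\sim\mathcal N(0,I_n)$ be independent of everything else. Consider the following inclusion for $v=(x,r)$:

$$\mathcal M(v)-Kv\ni b,\qquad K=\begin{pmatrix}0&A^T\\-A&0\end{pmatrix},\qquad b=(\eta g,\ y).\tag{7}$$

Here $\mathcal M$ acts coordinatewise, as $\partial f$ on columns and as the identity on rows. For $\eta=0$, (7) says that $x=\hat x$ and $r=y-A\hat x$.

The operator $\mathcal M$ is maximal and $1/L$-strongly monotone, and $K$ is skew-symmetric. Thus (7) has a unique solution for every $b$. Differences of solutions satisfy

$$\|\Delta v\|^2\le L\langle\Delta v,\Delta b\rangle,\qquad\text{so}\qquad\|\Delta v\|\le L\|\Delta b\|.\tag{8}$$

No bound on $\|A\|$ is needed for this.

When we delete a column, we also remove its contribution to $y$. After a deletion, the remaining coordinates of $v$ solve the reduced inclusion with the extra right-hand side

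$$H_{\cdot j}x_{0,j}-A_{\cdot j}x_j\ \ \text{(column $j$ deleted)},\qquad A_{i\cdot}^Tr_i\ \ \text{(row $i$ deleted)}.\tag{9}$$

By (2), the norms of a row and of a column are tight.

We use two more elementary bounds. First, let $e_k$ be $O(n)$ independent copies of $e_{11}$, truncated or conditioned to $|e|\le T$. Their means and second moments are $O(1/n)$. Rosenthal's inequality then gives, for fixed $c_k\in\mathbb R^2$,

$$\mathbb E\Big|\sum_kc_k^Te_k\Big|^p\le \frac{C_T}n\sum_k|c_k|^p,\qquad p=2,4.\tag{10}$$

Second, let $q\sim\mathcal N(0,\varsigma^2I)$ be independent of a random vector $c$ and a random set $\mathcal E$, taken jointly. Cauchy–Schwarz applied to the Gaussian likelihood ratio gives

$$\mathbb P(q+c\in\mathcal E,\ \|c\|\le B)\le e^{B^2/2\varsigma^2}\,\mathbb P(q\in\mathcal E)^{1/2}.\tag{11}$$

Finally, fix $T$ with $\max(1,\delta)\,\nu(|e|>T)<1/2$. An entry is *big* if $|e_{ij}|>T$, and *small* otherwise. The big entries form a bipartite graph, whose components we call *clusters*. For large $n$, the cluster of a vertex is dominated by a subcritical branching process, so its size has bounded moments of all orders.

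### C. Uniform Integrability

**Lemma 1.** *For each $\eta\ge0$, the solution of (7) satisfies*

$$\lim_{M\to\infty}\limsup_n\frac1n\mathbb E\sum_pv_p^2\,1_{|v_p|>M}=0.$$

*The same holds after a row or a column is deleted.*

*Proof.* The argument is identical for the reduced problems.

*Step 1: centering.* Let $\bar x_j$ be the minimizer in the definition of $W_j$ when the sum is restricted to big entries. Put

$$D_{ij}=(H_{ij}x_{0,j}-A_{ij}\bar x_j)1_{|e_{ij}|>T},\qquad t_j=\tfrac{\lambda_1}2\mathrm{sign}(\bar x_j)+\lambda_2\bar x_j\in\partial f(\bar x_j).$$

Then $\bar x_j^2+\sum_iD_{ij}^2\le W_j$. The vector $w=v-(\bar x,0)$ solves $\bar{\mathcal M}(w)-Kw\ni\bar b$. Here $\bar{\mathcal M}$ is a translate of $\mathcal M$ with $0\in\bar{\mathcal M}(0)$, and

$$\bar b_j=\eta g_j-t_j,\qquad \bar b_i=z_i+\sum_jD_{ij}+\sum_{j:\,|e_{ij}|\le T}(H_{ij}x_{0,j}-A_{ij}\bar x_j).$$

In this formula for $\bar b$, clip $x_{0,j},\bar x_j,t_j,D_{ij}$ to $[-B,B]$. The change in the last sum is bounded by (10), conditionally on $x_0$ and the big entries.

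Let $D'_{ij}$ be the part removed from $D_{ij}$. Given $x_0$, these variables are independent in $j$ and are nonzero with probability $O(1/n)$. Hence $\mathbb E(\sum_jD'_{ij})^2\le C\sum_j\mathbb ED_{ij}'^2$.

By (A1) and (A3), the total change therefore satisfies $\limsup_n\mathbb E\|\Delta\bar b\|^2/n\to0$ as $B\to\infty$. By (8) and $\bar x_j^2\le W_j$, it suffices to prove the lemma for the solution with clipped data. We still call it $w$. It satisfies $\mathbb E\|w\|^2\le L^2\mathbb E\|\bar b\|^2=O(n)$.

*Step 2: a damped problem.* Let $S_M$ be coordinatewise soft thresholding at level $M$, and let $\tilde w$ solve

$$\bar{\mathcal M}(\tilde w)+\rho S_M(\tilde w)-K\tilde w\ni\bar b .$$

We claim that there is $\rho\ge1$, independent of $M$, such that $\mathbb E\|\tilde w\|_4^4\le C(M)\,n$.

Condition on $x_0$. For a vertex set $I$, let $\tilde w^I$ be the result of centering, clipping and damping the problem restricted to $I$. Put $m_4=\max_{I,\,p\in I}\mathbb E|\tilde w^I_p|^4$, which is finite for each $n$.

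Fix $I$ and $p\in I$. Let $\mathcal C$ be the cluster of $p$ in $I$, and let $I'=I\setminus\mathcal C$. Condition on $\mathcal C$ and its big entries. The entries within $I'$ keep their original law. The remaining entries that touch $\mathcal C$ are independent of these and of each other, and are conditioned to be small.

On $I'$, the two problems have the same centering. Their right-hand sides differ by a vector $\beta$, the contribution of the small entries in the columns of $\mathcal C$. Write $\Delta=\tilde w^I_{I'}-\tilde w^{I'}$ and $\omega=\tilde w^I_{\mathcal C}$. By (8),

$$\|\Delta\|^2/L\le\langle\Delta,\ \beta+K_{I'\mathcal C}\,\omega\rangle.$$

Skew-symmetry then gives

$$\langle\omega,K_{\mathcal CI'}\Delta\rangle\le\langle\Delta,\beta\rangle-\|\Delta\|^2/L\le L\|\beta\|^2 .$$

Now multiply the equations on $\mathcal C$ by $\omega$. The block $K_{\mathcal{CC}}$, which contains all big entries touching $\mathcal C$, drops out. We obtain

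$$\rho\langle S_M(\omega),\omega\rangle\le\langle\omega,\ \bar b_{\mathcal C}+K_{\mathcal CI'}\tilde w^{I'}\rangle+L\|\beta\|^2 .$$

Since $\langle S_M(\omega),\omega\rangle\ge\|\omega\|^2-M|\mathcal C|^{1/2}\|\omega\|$, it follows that

$$\|\omega\|\le M|\mathcal C|^{1/2}+\|\bar b_{\mathcal C}\|+\sqrt L\|\beta\|+\rho^{-1}\|K_{\mathcal CI'}\tilde w^{I'}\| .$$

By the clipping, (2) and (10), the first three terms have conditional fourth moments bounded by a polynomial in $|\mathcal C|$. By (10), the last term has conditional fourth moment at most $C_T\rho^{-4}|\mathcal C|^2m_4$. Therefore

$$m_4\le C(M)+C_T'\rho^{-4}m_4 .$$

Taking $\rho^4\ge2C_T'$ proves the claim.

*Step 3: removing the damping.* By (8),

$$\|w-\tilde w\|^2\le L\rho\langle S_M(\tilde w),w-\tilde w\rangle.$$

Let $E=\{p:|w_p|>M'\}$, where $M'>M$. Since $S_M$ is monotone, replacing $S_M(\tilde w_p)$ by $S_M(w_p)$ for $p\notin E$ can only increase the right side. Hence

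$$\|w_E\|\le(1+L\rho)\|\tilde w_E\|+L\rho\|S_M(w)_{E^c}\|.\tag{12}$$

From any subsequence, extract one along which

$$\Lambda(M)=\lim_n \frac1n\mathbb E\sum_pw_p^21_{|w_p|>M}$$

exists for all integers $M$. Step 2 and $\mathbb E|E|\le Cn/M'^2$ give $\mathbb E\|\tilde w_E\|^2\le C'(M)n/M'$. Take $L^2$ norms in (12), and let $n\to\infty$ and then $M'\to\infty$. This yields

$$\Lambda(\infty)\le L^2\rho^2\big(\Lambda(M)-\Lambda(\infty)\big).$$

Because $\rho$ does not depend on $M$, letting $M\to\infty$ gives $\Lambda(\infty)=0$. ∎

### D. Decoupling One Row or Column

Let $\mathbf 1_k$ denote the $k$th basis vector. A quantity is *negligible* if it tends to zero in probability when first $n\to\infty$ and then $\zeta\to0$.

**Lemma 2.** *Let $N\in\{m,n\}$ and $\varsigma>0$. Suppose that the following three objects are independent:*

* *a vector $q\sim\mathcal N(0,\varsigma^2I_N)$;*
* *a sequence of iid copies $e_k=(a_k,h_k)$, $k\le N$, of $e_{11}$;*
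* *a pair $(F_0,\theta)$, with $F_0:\mathbb R^N\to\mathbb R^N$ monotone and $L$-Lipschitz, and $\theta\in\mathbb R^2$ tight.*

*Set $F(\cdot)=F_0(q+\cdot)$, $c_k=\theta^Te_k$ and $\kappa(q)=q^TF_0(q)/(\varsigma^2N)$. Assume $\mathbb E\|F(0)\|^2=O(n)$. Then $\mathrm{dist}(\kappa(q),[0,L])\to0$ in probability, and up to a negligible error,*

$$a^TF(c)=\sum_{|e_k|>\zeta}a_kF_k(c_k\mathbf 1_k)+\sum_{|e_k|\le\zeta}a_k\big(F_k(0)+\kappa(q)c_k\big).\tag{13}$$

*Proof.* At an arbitrarily small cost in probability, we may assume $|\theta|\le B$ and replace $e_k$ by $e_k1_{|e_k|\le B}$. Then $\mathbb E\|a\|^2$ and $\mathbb E\|c\|^2$ are bounded.

*Entries below $\zeta$.* Let $a'_k=a_k1_{|e_k|\le\zeta}$, and let $\Gamma(q)$ be the Jacobian of $F_0$, which exists almost everywhere. The second-order Stein formula [11, Thm. 2.1] gives

$$\mathbb E\big(q^TF_0(q)-\varsigma^2\,\mathrm{tr}\,\Gamma(q)\big)^2\le\varsigma^2\mathbb E\|F_0(q)\|^2+\varsigma^4L^2N .$$

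So $\kappa(q)-\mathrm{tr}\,\Gamma/N\to0$ in probability. This proves the first claim.

The matrix $\bar\Gamma=\Gamma-(\mathrm{tr}\,\Gamma/N)I$ is traceless, has norm at most $2L$, and is independent of the $e_k$. The diagonal part of $a'^T\bar\Gamma c$ therefore has mean zero and variance $O(\zeta^2)$. The off-diagonal part has second moment $O(1/n)$, because $a'_k$ and $c_k$ have conditional means and variances $O(1/n)$ and $\|\bar\Gamma\|_F^2=O(n)$. Hence

$$Y(q):=a'^T\Gamma(q)c-\kappa(q)\,a'^Tc$$

is negligible. By (11), so is $Y(q+tc)$, uniformly in $t\in[0,1]$.

Moreover, $\sup_t|\kappa(q+tc)-\kappa(q)|=O_P(n^{-1/2})$, and $\sup_t|Y(q+tc)|$ is tight uniformly in $\zeta$. By Fubini's theorem, $F(c)-F(0)=\int_0^1\Gamma(q+tc)c\,dt$ almost surely. Integrating over $t$ shows that $a'^T(F(c)-F(0))-\kappa(q)a'^Tc$ is negligible.

*Entries above $\zeta$.* Fix $\varepsilon>0$ and put $p_k=\mathbb P(|F_k(c-c_k\mathbf 1_k)-F_k(0)|>\varepsilon)$. Comparing both terms with $F_k(c)$ gives

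$$\sum_k|F_k(c-c_k\mathbf 1_k)-F_k(0)|^2\le4L^2\|c\|^2 ,$$

so $\sum_kp_k=O(1)$. Condition on $e_k$ and apply (11) with the shift $c_k\mathbf 1_k$. We get

$$\sum_k\mathbb P\big(|e_k|>\zeta,\ |F_k(c)-F_k(c_k\mathbf 1_k)|>\varepsilon\big)\le\frac Cn\sum_k\sqrt{p_k}\to0 .$$

The number of entries above $\zeta$ is tight, so (13) follows. ∎

### E. Asymptotic Analysis of the Perturbed Problem

Fix $\eta>0$. Let $X_j(t)$ be the value of $x_j$ when $t$ is added to $b_j$ in (7). Let $R_i(s)$ be the value of $r_i$ when $s$ is added to $b_i$. By (8), these functions lie in $\mathcal F$.

Let $P_n$ and $Q_n$ be the empirical laws of the $(x_{0,j},X_j)$ and of the $R_i$. Put

$$\chi_n=\frac{g^Tx}{\eta n},\qquad\psi_n=\frac{z^Tr}{\sigma_z^2m},\qquad\Theta_n=(P_n,Q_n,\chi_n,\psi_n).$$

The sets $\{X\in\mathcal F:|X(0)|\le M\}$ are compact. Thus Lemma 1 and Markov's inequality show that $\Theta_n$ is tight for the convergence defined in Section III-A.

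**Lemma 3.** *Every subsequential limit in law $\Theta$ of $\Theta_n$ almost surely solves (6) at level $\eta$.*

*Proof.* We treat the column equations first. Delete column $n$, and mark the reduced objects with a minus sign.

*Deletion does not change the limit.* By (8) and (9), $\|v-v^-\|=O_P(1)$ on the common coordinates. Hence the second moments, $\chi_n$ and $\psi_n$ change by $o_P(1)$. Also, $\mathbb P(|v_p-v_p^-|>\varepsilon)\to0$ on average over $p$.

Adding $t$ to $b_p$ is a shift of one coordinate of the Gaussian vector $(\eta g,z)$. By (11), the response functions at each fixed $t$ are therefore also close on average over $p$. They are uniformly Lipschitz, so $(\Theta_n,\Theta_n^-)$ converges in law to $(\Theta,\Theta)$.

Jointly, $(x_{0,n},g_n)$ converges to $(X_0,G_0)$, where $G_0$ is standard normal and $\Theta,X_0,G_0$ are independent. For $g_n$ this is immediate. For $x_{0,n}$ it follows from exchangeability and the deterministic limit in (A1).

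*The field on the deleted column.* Let $(a,h)$ be that column, and let $F(c)$ be the reduced residual vector when $c$ is added to $y^-$. By (9), $X_n(t)$ is the root of $x=J(t+U_n(x))$, where

$$U_n(x)=\eta g_n+a^TF(hx_{0,n}-ax).$$

This function is continuous and nonincreasing. Apply Lemma 2 with $q=z$ and $\theta=(-x,x_{0,n})$. Then $\kappa(q)=\psi_n^-$ and $F_k(c_k\mathbf 1_k)=R_k^-(c_k)$.

The conditional law of the right side of (13) depends only on $(\Theta_n^-,x_{0,n})$. By Skorokhod representation, we may treat this as a deterministic convergent sequence. Then (2) gives the following.

1. The points $(e_k,R_k^-)$ with $|e_k|>\zeta$ converge to a Poisson process of intensity $\delta\nu\otimes Q$ on $\{|e|>\zeta\}$.
2. The sum $\sum_{|e_k|\le\zeta}a_kc_k$ equals $\delta(\Sigma_{ah}X_0-\Sigma_{aa}x)$ up to a negligible error, since its variance is $O(\zeta^2)$.
3. The mean of $\sum_{|e_k|\le\zeta}a_kR_k^-(0)$ tends to $\delta d_\zeta^a\mathbb ER(0)$.

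To handle the centered part of the last sum, choose $\zeta_n\to0$ so slowly that $n\mathbb E[e_{11}e_{11}^T;|e_{11}|\le\zeta_n]\to\Sigma$ and $n|\mathbb E[e_{11};|e_{11}|\le\zeta_n]|^2\to0$. The numbers $R_k^-(0)^2$ are uniformly integrable under $Q_n^-$. Lindeberg's theorem thus shows that the entries below $\zeta_n$ contribute a $\mathcal N(0,\tau^2-\eta^2)$ limit. The entries between $\zeta_n$ and $\zeta$ contribute variance at most $\delta\nu_\zeta\mathbb ER(0)^2+o(1)$.

Conditioning on the finitely many entries above $\zeta$ changes none of these limits, because $\max_kR_k^-(0)^2/n\to0$. So the Gaussian and Poisson limits are independent.

Thus the finite-dimensional laws of $U_n$ converge to those of $U$, jointly with $(\Theta_n,x_{0,n},g_n)$. In the limit, $\tau G_1$ is $\eta G_0$ plus an independent Gaussian. The functions $U_n$ are monotone and $U$ is continuous, so the convergence holds in the locally uniform topology. Hence $X_n$ converges jointly to $\tilde X$.

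*Identification.* For bounded continuous $\Psi$ and $\varphi$, exchangeability gives

$$\mathbb E[\Psi(\Theta_n)\varphi(x_{0,n},X_n)]=\mathbb E[\Psi(\Theta_n)P_n(\varphi)],\qquad\mathbb E[\Psi(\Theta_n)g_nx_n]=\eta\,\mathbb E[\Psi(\Theta_n)\chi_n].$$

Both $g_nx_n$ and $\chi_n$ are bounded in $L^{3/2}$, so we may pass to the limit. Given $\Theta$, we obtain $(X_0,\tilde X)\sim P$ and

$$\eta\chi=\mathbb E[G_0\tilde X(0)]=(\eta/\tau)\,\mathbb E[G_1\tilde X(0)].$$

*Rows.* Now delete row $m$, with entries $(a,h)$. Let $F(c)$ be the reduced vector $x^-$ when $c$ is added to $\eta g$. Then $R_m(s)$ is the root of

$$r=s+z_m+h^Tx_0-a^TF(ar).$$

Apply Lemma 2 with $q=\eta g$ and $\theta=(r,0)$, so that $\kappa(q)=\chi_n^-$. The preceding argument applies with the linear sum $\sum_{|e_k|\le\zeta}(h_kx_{0,k}-a_kX_k^-(0))$, whose Gaussian part has variance $\sigma^2-\sigma_z^2$. It gives (4) and $\tilde R\sim Q$. Testing with $z_mr_m$ gives $\sigma\psi=\mathbb E[G_2\tilde R(0)]$.

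Finally, $\chi,\psi\in[0,L]$ by Lemma 2. ∎

### F. Uniqueness and Stability

**Lemma 4.** *Let $\Theta$ and $\Theta'$ solve (6) at levels $\eta,\eta'\ge0$. They can be coupled, with a common $X_0$, so that*

$$\lambda_2\mathbb E(X(0)-X'(0))^2+\delta\,\mathbb E(R(0)-R'(0))^2\le L|\eta^2-\eta'^2|.\tag{14}$$

*If $\eta=\eta'$, then $(P,Q)=(P',Q')$.*

*Proof.* Throughout, $\Delta$ denotes the unprimed quantity minus the primed one.

*Step 1: an invariant coupling.* Consider the pairs consisting of a law of $(X_0,X,X')$ and a law of $(R,R')$ with the prescribed marginals. They form a nonempty, convex, weakly compact set.

Run both constructions of Section III-A with the same $X_0,G_1,G_2$ and the same points $e_k$, drawing the marks from such a pair. By (6), this maps the set into itself. The map is continuous, since the truncation error (5) depends only on the marginals. The Schauder–Tychonoff theorem provides a fixed point, which we use from now on.

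*Step 2: the big entries cancel.* Let $U^s$ and $V^s$ be (3) and (4) without the terms having $|e_k|>T$. Generate the mark of each big point by a fresh copy of the coupled construction, and iterate.

By the choice of $T$, this produces a finite two-type Poisson Galton–Watson tree. Its edges carry iid big values. Its vertices carry independent copies of $(X_0,U^s,U'^s)$ or $(V^s,V'^s)$, according to their type. On this tree, solve

$$x_j=J\Big(U_j^s(x_j)+\sum_{i\sim j}a_{ij}r_i\Big),\qquad r_i=V_i^s(r_i)+\sum_{j\sim i}(h_{ij}X_{0,j}-a_{ij}x_j),$$

and also the primed equations. As in (7), the solution is unique, so it does not depend on the root. Eliminating leaves shows that its value at the root is $\tilde X(0)$ or $\tilde R(0)$. Define

$$Y_j=\lambda_2(\Delta x_j)^2-\Delta x_j\,\Delta[U^s_j(x_j)],\qquad Y_i=(\Delta r_i)^2-\Delta r_i\,\Delta[V_i^s(r_i)].$$

Strong monotonicity of $\partial f$ gives $\sum_pY_p\le0$, because each term $a_{ij}\Delta x_j\Delta r_i$ occurs once with each sign.

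Let the root be a column with probability $1/(1+\delta)$ and a row otherwise. The tree is then the limit in law of the cluster of a uniform vertex in the finite graph. Its law is therefore invariant under moving the root to a uniform vertex, and this remains true with the independent marks. This is the finite case of mass transport [12]. Step 3 shows that $Y$ is integrable at the root, so we conclude that

$$\lambda_2\mathbb E(\Delta x)^2+\delta\,\mathbb E(\Delta r)^2\le\mathbb E\big[\Delta x\,\Delta[U^s(x)]\big]+\delta\,\mathbb E\big[\Delta r\,\Delta[V^s(r)]\big],\tag{15}$$

where $x=\tilde X(0)$ and $r=\tilde R(0)$.

*Step 3: the small jumps cancel.* For a Poisson process $\Pi$ of intensity $\mu$, Mecke's formula [14, Thm. 4.1] states that

$$\mathbb E\sum_{\pi\in\Pi}\varphi(\pi,\Pi)=\int\mathbb E\varphi(\pi,\Pi+\delta_\pi)\,\mu(d\pi).$$

Add a marked point at $e=(a,h)$ to (3) or to (4). By the invariance in Step 1, both cases lead to the same edge equations

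$$x_e=X(ar_e),\qquad r_e=R(hX_0-ax_e),$$

together with their primed versions. Here $(X_0,X,X')$ and $(R,R')$ are independent and have the coupled laws.

By monotonicity, $|x_e|\le|X(aR(hX_0))|$ and $|r_e|\le|R(hX_0-aX(0))|$. So $x_e$ and $r_e$ are bounded in $L^2$ uniformly over $|e|\le T$. For $\zeta\le T$, Mecke's formula then gives

$$\mathbb E\Big[(X_0^2+x^2+x'^2)\sum_{|e_k|\le\zeta}|e_k|^2\Big]\le C\nu_\zeta,$$

and likewise for rows. Together with (5), this shows that the integrands in (15) are integrable and are the $L^1$ limits of their truncations.

At level $\zeta$, the braces in (3), without the big points, contribute to (15) exactly

$$\delta d_\zeta^a\,\mathbb E\Delta x\,\mathbb E\Delta r+\delta\int_{\zeta<|e|\le T}a\,\mathbb E[\Delta x_e\Delta r_e]\,\nu(de).$$

The braces in (4) contribute the negative of this quantity.

*Step 4: the Gaussian terms.* Put

$$\tau_\times=\eta\eta'+\delta\Sigma_{aa}\mathbb E[rr'],\qquad\sigma_\times=\sigma_z^2+\mathbb E\big[\Sigma_{hh}X_0^2-\Sigma_{ah}X_0(x+x')+\Sigma_{aa}xx'\big].$$

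Cauchy–Schwarz gives $\tau_\times\le\tau\tau'$ and $\sigma_\times\le\sigma\sigma'$. By (6), the four remaining terms on the right of (15) are

$$\begin{aligned}
\Delta\tau\,\mathbb E[G_1\Delta x]&=\chi(\tau^2-\tau\tau')+\chi'(\tau'^2-\tau\tau'),\\
-\delta\Sigma_{aa}\mathbb E[\Delta r\,\Delta(\chi r)]&=\chi(\tau_\times-\tau^2)+\chi'(\tau_\times-\tau'^2)+\Delta\eta\,\Delta(\chi\eta),\\
\delta\,\Delta\sigma\,\mathbb E[G_2\Delta r]&=\delta\psi(\sigma^2-\sigma\sigma')+\delta\psi'(\sigma'^2-\sigma\sigma'),\\
\delta\,\mathbb E\big[\Delta x\,\Delta[\psi(\Sigma_{ah}X_0-\Sigma_{aa}x)]\big]&=\delta\psi(\sigma_\times-\sigma^2)+\delta\psi'(\sigma_\times-\sigma'^2).
\end{aligned}$$

Their sum is at most $\Delta\eta\,\Delta(\chi\eta)\le L|\eta^2-\eta'^2|$. This proves (14).

Suppose now that $\eta=\eta'$. Then $x=x'$ and $r=r'$ almost surely, so $\tau=\tau'$, $\sigma=\sigma'>0$ and $\psi=\psi'$. The value $\tilde R(s)$ is obtained from $\tilde R(0)$ by shifting $G_2$ by $s/\sigma$, and this shift preserves null sets. Hence $\tilde R=\tilde R'$ almost surely. By invariance the marks in (3) agree, so $U=U'$ and $\tilde X=\tilde X'$. ∎

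### G. Removing the Perturbation

For each $\eta>0$, Lemmas 3 and 4 give a solution $\Theta^\eta$ of (6), and show that $(P_n,Q_n)\to(P^\eta,Q^\eta)$ in probability.

By (14), the laws of $(X_0,X(0))$ and of $R(0)$ under $\Theta^\eta$ are Cauchy in the quadratic Wasserstein distance as $\eta\to0$. Hence $\Theta^\eta$ has a subsequential limit. By the continuity noted in Section III-A, this limit solves (6) at level $0$. Its components $(P,Q)$ are unique by Lemma 4.

Finally, by (8), the solutions of (7) at levels $\eta$ and $0$ differ by at most $L\eta\|g\|$. Letting $n\to\infty$ and then $\eta\to0$ proves Theorem 1 below.

## IV. Main Results

We write plim for the limit in probability.

**Theorem 1 (Box-EN MSE).** *Fix $\lambda_1\ge0$, $\lambda_2>0$ and $-\infty\le l\le0\le u\le\infty$, and assume (A1)–(A3). Then the system (6) with $\eta=0$ has a solution, and its components $(P,Q)$ are unique. For $(X_0,X)\sim P$,*

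$$\operatorname{plim}\ \frac1n\|\hat x-x_0\|^2=\mathbb E\big(X(0)-X_0\big)^2 .$$

*More generally, the empirical law of the pairs $(x_{0,j},\hat x_j)$ converges to the law of $(X_0,X(0))$. The empirical law of the residuals $(y-A\hat x)_i$ converges to the law of $R(0)$, where $R\sim Q$. Both convergences hold in probability in the quadratic Wasserstein distance.*

*Remark 1 (Gaussian matrices).* In the model of [1] we have $\nu=0$, $d_\zeta=0$, $\Sigma_{aa}=\Sigma_{hh}=1$ and $\Sigma_{ah}=\gamma$. Then $R(s)=(s+\sigma G_2)/(1+\chi)$, $\psi=1/(1+\chi)$ and $\tau=\sqrt\delta\,\sigma\psi$. Moreover,

$$X(0)=\arg\min_{x\in[l,u]}\big\{\lambda_1|x|+(\lambda_2+\delta\psi)x^2-2(\tau G_1+\delta\psi\gamma X_0)x\big\}.$$

With $\beta_*=2\tau$ and $\tau_*=\sigma/\sqrt\delta$, these are the stationarity equations of the scalar problem in [1]. The definition of $\sigma^2$ turns the MSE into $\delta\tau_*^2-\sigma_z^2+2(\gamma-1)\mathbb E[X_0X(0)]$, which is [1, Thm. 1].

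*Remark 2 (Variances do not determine the limit).* Let $A=H$ have entries $\pm c^{-1/2}$ with probability $c/2n$ each, and $0$ otherwise. Let the signal lie in the box. The entries have variance $1/n$, as in [1]. However, the Poisson process in (3) is empty with probability $e^{-\delta c}$, and then $X(0)=0$. So the limiting MSE is at least $e^{-\delta c}\mathbb EX_0^2$ for all parameter values. For $\delta>1$, the Gaussian MSE instead tends to zero with $\sigma_z,\lambda_1,\lambda_2$.

*Remark 3 (Heavy-tail universality).* Let $A=H$ and $x_0\in[l,u]^n$. Suppose that $n^{1/\alpha}H_{11}$ has a fixed symmetric law with tail asymptotic to $Ct^{-\alpha}$, where $0<\alpha<2$. Then $(\Sigma,\nu,d)$ depends only on $(\alpha,C)$, and hence so does the limit. This proves the deterministic limit and the universality law predicted in [9, Results 3 and 5], in the case of squared loss, Gaussian noise and Elastic Net penalties.

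**Theorem 2 (Support recovery).** *In the setting of Theorem 1, suppose that the fraction of nonzero entries of $x_0$ tends in probability to $\mathbb P(X_0\ne0)\in(0,1)$. For every $\xi>0$ with $\mathbb P(|X(0)|=\xi)=0$,*

$$\operatorname{plim}\Phi_{\xi,\rm on}=\mathbb P\big(|X(0)|\ge\xi\mid X_0\ne0\big),\qquad\operatorname{plim}\Phi_{\xi,\rm off}=\mathbb P\big(|X(0)|\le\xi\mid X_0=0\big).$$

*Proof.* Restrict the empirical law of $(x_{0,j},\hat x_j)$ to the closed set $\{x_0=0\}$. Any limit of these restrictions is supported on that set, is dominated by the law of $(X_0,X(0))$, and has mass $\mathbb P(X_0=0)$. It is therefore the restriction of that law. The complementary restrictions converge by subtraction, and the portmanteau theorem gives both limits. ∎

## V. An Application to Stable Matrices

We now take both the matrix and its uncertainty to be heavy-tailed. In this case the width of the box decides whether the estimator retains any information about the signal.

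**Theorem 3 (Box threshold).** *Let $A=\gamma H+\epsilon\Omega$ with $\gamma,\epsilon>0$, where all $n^{1/\alpha}H_{ij}$ and $n^{1/\alpha}\Omega_{ij}$ are iid standard symmetric $\alpha$-stable. Let $l<u$ be finite. Assume (A1), with the entries of $x_0$ in the support of $X_0$.*

1. *If $1<\alpha<2$ and $X_0\in[\gamma l,\gamma u]$ almost surely, then the conclusions of Theorem 1 hold.*
2. *If $0<\alpha<2$ and $\mathbb P(X_0\notin[\gamma l,\gamma u])>0$, then $\|y-A\hat x\|^2/n\to\infty$ in probability. The empirical law of $(x_{0,j},\hat x_j)$ converges in probability to that of $(X_0,Z)$, with $Z$ uniform on $\{l,u\}$ and independent of $X_0$. In particular, for all $\lambda_1\ge0$ and $\lambda_2>0$,*

$$\operatorname{plim}\mathrm{MSE}=\tfrac12\mathbb E(l-X_0)^2+\tfrac12\mathbb E(u-X_0)^2 .$$

*Proof.* Condition (A2) holds because the row sums have a fixed law.

*Part 1.* Testing $x=0$ and $x=x_{0,1}/\gamma$ in the definition of $W_1$ gives

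$$W_1\le Cx_{0,1}^2\big(1+\min(\|H_{\cdot1}\|^2,\|\Omega_{\cdot1}\|^2)\big).$$

By truncation and Markov's inequality, each squared norm exceeds $t$ with probability at most $Ct^{-\alpha/2}$. The two norms are independent, so their minimum has tail at most $Ct^{-\alpha}$. For $\alpha>1$ this gives (A3).

*Part 2.* Let $r=y-A\hat x$. We first show that

$$\frac1n\sum_i|r_i|^\alpha\to\infty\quad\text{in probability}.\tag{16}$$

Fix $(i,j)$, and let $x^-$ be the estimate with row $i$ and column $j$ deleted. Let $a,h$ be row $i$ of $A,H$ without entry $j$. By (8) and (9),

$$\|\hat x_{-j}-x^-\|\le L(\|a\||r_i|+\bar c),\qquad\bar c=\|H_{-i,j}\||x_{0,j}|+\|A_{-i,j}\|(u-l).$$

Substitute this into

$$r_i=z_i+H_{ij}(x_{0,j}-\gamma\hat x_j)-\epsilon\Omega_{ij}\hat x_j+h^Tx_{0,-j}-a^T\hat x_{-j}.$$

We obtain

$$|H_{ij}|\,\mathrm{dist}(x_{0,j},[\gamma l,\gamma u])\le Y_{ij}(1+|r_i|),\tag{17}$$

where

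$$Y_{ij}=1+L\|a\|^2+L\|a\|\bar c+|z_i|+\epsilon|\Omega_{ij}|(u-l)+|h^Tx_{0,-j}|+|a^Tx^-|.$$

The variable $Y_{ij}$ is independent of $H_{ij}$, and its law does not depend on $(i,j)$. It is tight, since the last two inner products are conditionally stable with tight scales.

Choose $c_0>0$ so that, with probability tending to one, the distance in (17) exceeds $c_0$ for all $j$ in a set $\mathcal J$ of $\lfloor c_0n\rfloor$ columns determined by $x_0$. Put $w_{ij}=|H_{ij}|^\alpha1_{1\le|H_{ij}|\le M}$. By (17), for every $B>0$,

$$(B/c_0)^\alpha(1+|r_i|)^\alpha\ge\max_{j\in\mathcal J}w_{ij}-\sum_jw_{ij}1_{Y_{ij}>B}.$$

We have $\mathbb P(\max_{j\in\mathcal J}|H_{ij}|\le t)\to e^{-ct^{-\alpha}}$ for some $c>0$. So for large fixed $M$, the law of large numbers shows that the average over $i$ of the maximum exceeds $c_1\log M$ with probability tending to one. The average of the subtracted sum has expectation at most $c_2\log M\cdot\mathbb P(Y_{11}>B)$. The constants $c_1,c_2>0$ do not depend on $M$ or $B$. By Markov's inequality,

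$$\frac1m\sum_i(1+|r_i|)^\alpha\ge\frac{c_1}2(c_0/B)^\alpha\log M$$

with probability at least $1-(2c_2/c_1)\mathbb P(Y_{11}>B)-o(1)$. Choosing first $B$ and then $M$ large proves (16). Jensen's inequality gives $\|r\|^2/n\to\infty$.

Now delete columns $1$ and $2$. The reduced residual $r^-$ also satisfies (16), and $\|r-r^-\|=O_P(1)$ by (8) and (9). Hence

$$\hat x_j=J\big(A_{\cdot j}^Tr^-+O_P(1)\big),\qquad j=1,2.$$

Given $r^-$ and $x_0$, the two inner products are independent symmetric stable variables whose scale diverges. Thus $\hat x_1$ and $\hat x_2$ are asymptotically uniform on $\{l,u\}$, and asymptotically independent of each other and of $x_0$. By exchangeability, this determines the first two moments of every bounded continuous empirical average, which proves convergence of the empirical law. The MSE follows because the box is bounded and $x_{0,1}^2$ is uniformly integrable. ∎

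As an illustration, take the $\{0,1\}$-valued signal of [1], with $1<\alpha<2$ and $\gamma^2+\epsilon^2=1$. With the natural box $[0,1]$, every $\epsilon\in(0,1)$ gives a limiting MSE of $1/2$, the error of a coin toss. Widening the box to $[0,1/\gamma]$ restores Theorem 1.

## VI. Conclusions

We determined the limiting MSE and support recovery rates of the Box-EN and the standard Elastic Net for all iid matrix pairs satisfying (A2) and (A3). The limits depend on the matrices only through the infinitely divisible limit of their row sums, and the theorem of [1] is the Gaussian case. Theorem 3 shows that (A3) cannot simply be dropped.

The results require $\lambda_2>0$ and Gaussian noise with $\sigma_z>0$, and they give no rate of convergence. The wide-box case of Theorem 3 with $\alpha\le1$ is not settled here.
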